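# Strongly consistent model selection in regression with an unknown ergodic error law

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the choice of variables in a linear regression with a fixed, known design and stationary ergodic errors of unknown law. One condition is placed on the design: no linear combination of the regressors is the Fourier–Stieltjes transform of a measure with an atom. We construct a single rule that is strongly consistent under every error law for which some rule, built with knowledge of that law, is weakly consistent. No moment, mixing or spectral assumption is made on the errors. There may be countably many candidate regressors, provided that the true model is finite. With one regressor, the design condition is also necessary for such a rule to exist. The rule works by trying candidate procedures on known signals added to shifted residuals. No rate of convergence or efficient algorithm is given.

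*Some key words:* Adaptation; Data-driven penalty; Ergodic errors; Linear regression; Strong consistency; Variable selection.

## 1. INTRODUCTION

Let the observations follow the linear model

$$y_t=x_t'\beta+\varepsilon_t\qquad(t=1,2,\ldots).\tag{1·1}$$

The vectors $x_t$ have $m\le\infty$ components, and the whole sequence $(x_t)$ is fixed and known. The parameter $\beta$ has finitely many nonzero components. The errors form a strictly stationary sequence $\varepsilon$, not necessarily centred, with law $P$. Write $Xb$ for the sequence $(x_t'b)$ and $X_n$ for the first $n$ rows of the design. The problem is to find $J(\beta)=\{j:\beta_j\ne0\}$.

Rao & Wu (1989) sought a strongly consistent rule free of distributional assumptions. They showed that penalized least squares succeeds with any penalty of order strictly between $\log\log n$ and $n$. Their errors are independent and identically distributed with three moments, and their design is regular with eigenvalues of order $n$. They also proposed, without proof, choosing the penalty by adding known signals to the residuals and seeing which penalties recover them. Bai, Rao & Wu (1999) justified a modification of this proposal in the classical setting.

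Other work has widened the permitted designs and errors; see Lai, Robbins & Wei (1979) on estimation, and Pötscher (1989) and Mendes (2026) on selection. Robinson & Hidalgo (1997) treat generalized least squares under long memory. Pötscher & Preinerstorfer (2018) control the size of tests under all stationary Gaussian errors. These results fix a class of errors and analyse particular statistics within it.

What can be achieved, however, depends on the individual law. Call $P$ *favourable* for the design if there are rules $J_n(y_1,\ldots,y_n)$, which may depend on $P$, such that $\mathrm{pr}\{J_n=J(\beta)\}\to1$ for every $\beta$. Take, for example, $m=1$ and $x_t=1/t$.

* Independent normal errors are not favourable, since $\sum x_t^2<\infty$; compare Shepp (1965).
* Independent errors uniform on $(-1,1)$ are favourable, since almost surely some $|y_t|$ exceeds one if and only if $\beta\neq0$.
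* Errors $\varepsilon_t=e_t-e_{t-1}$, with independent standard normal $e_t$, are favourable, since $y_1+\cdots+y_n=\beta\log n+O_p(1)$.

The last two cases are solved by quite different statistics, and the least squares estimator is inconsistent in both. A distribution-free rule can hope for no more than to succeed under every favourable law. We show that, for ergodic errors, this is attainable under one condition on the design.

A sequence $(s_t)_{t\ge1}$ is called *Fourier–Stieltjes* if $s_t=\int e^{it\lambda}\nu(d\lambda)$ for a finite complex measure $\nu$ on the circle. The condition is that, for every $\delta$ with finitely many nonzero components,

$$X\delta\text{ is Fourier–Stieltjes}\quad\Longrightarrow\quad n^{-1}\sum_{t\le n}(x_t'\delta)^2\to0.\tag{1·2}$$

By Wiener's lemma (Katznelson, 2004, Ch. I), the limit in (1·2) is $\sum_\lambda|\nu\{\lambda\}|^2$, and $n^{-1}\sum_{t\le n}s_te^{-i\lambda t}\to\nu\{\lambda\}$. Thus (1·2) holds for $\delta$ if $X\delta$ is unbounded, or if it is asymptotically orthogonal to every sinusoid. It also holds if $X\delta$ takes finitely many values and is not eventually periodic (Helson, 1955). It excludes sinusoidal regressors and the intercept, though an intercept can be absorbed in the errors.

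Under (1·2), Theorem 4·1 gives one rule that is strongly consistent for every favourable ergodic law. Theorem 4·2 shows that, when $m=1$, no such rule exists if (1·2) fails. Theorem 3·2 concerns finite decision problems with a compact parameter set. It shows that, under (1·2), the minimax risk for a known ergodic law can be approached without knowing the law, even when that risk is positive.

The obstacle is that the ergodic theorem has no rate (Krengel, 1978). One can never tell that $P$ has been learnt, and a rule may be tuned infinitely often on misleading stretches of data. Our proof does not need $P$ to have been learnt. It arranges that, under every stationary law, the chosen procedure does about as well on the actual data as on the synthetic data used to choose it.

The synthetic data come from the proposal of Rao & Wu, combined with sliding windows as in subsampling (Politis & Romano, 1994). The closest precedent known to us for success under every ergodic law is the estimation of a conditional distribution given the infinite past (Ornstein, 1978; Morvai, Yakowitz & Györfi, 1996). General criteria for the existence of consistent procedures were given by Le Cam & Schwartz (1960), Dembo & Peres (1994) and Nobel (2006).

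## 2. PRELIMINARIES

In §§2 and 3, $m$ is finite. For a real sequence $z$ let $(\theta z)_t=z_{t+1}$, and for a function $f$ of $z$ put $A_nf=n^{-1}\sum_{s=0}^{n-1}f\circ\theta^s$. Inside expectations, functions are evaluated at $\varepsilon$ unless otherwise indicated.

If $\xi$ is stationary with $E(\xi_1^2)<\infty$, Herglotz's theorem gives a measure $\sigma$ of mass $E(\xi_1^2)$ such that, for every finite vector $w$,

$$E\Big(\sum w_t\xi_t\Big)^2=\int\Big|\sum w_te^{it\lambda}\Big|^2\sigma(d\lambda).\tag{2·1}$$

The first lemma rests on a square function inequality of the kind studied by Jones, Ostrovskii & Rosenblatt (1996).

**LEMMA 1.** *Let $\varepsilon$ be stationary and $|f|\le1$. Let $n_0,\ldots,n_G$ be positive integers with $n_h\ge2n_{h-1}$. Suppose that $0\le g_h\le1$ and $|g_h\circ\theta^s-g_h|\le\eta$ for $0\le s<n_{h-1}$ $(h=1,\ldots,G)$. Then*

$$G^{-1}\sum_hE(fg_h)\le G^{-1}\sum_hE\{(A_{n_h}f)g_h\}+\eta+6G^{-1/2}.$$

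*Proof.* By stationarity, $E(fg_h)\le E\{(f\circ\theta^s)g_h\}+\eta$ for $s<n_{h-1}$. Averaging over $s$ gives $E(fg_h)\le E\{(A_{n_{h-1}}f)g_h\}+\eta$. By the Cauchy–Schwarz inequality, it remains to prove that

$$\sum_hE(A_{n_h}f-A_{n_{h-1}}f)^2\le36.$$

Put $\kappa_n=n^{-1}\sum_{s=0}^{n-1}e^{is\lambda}$, where $|\lambda|\le\pi$. By (2·1) it is enough that $\sum_h|\kappa_{n_h}-\kappa_{n_{h-1}}|^2\le36$ for each $\lambda$.

Let $\iota_n$ be the indicator of $n|\lambda|\le2$. We have $|1-\kappa_n|\le n|\lambda|/2$ and $|\kappa_n|\le\pi/(n|\lambda|)$. Summing two geometric series gives $\sum_h|\kappa_{n_h}-\iota_{n_h}|^2\le(4+\pi^2)/3<5$. The sequence $\iota_{n_h}$ changes at most once, so the required sum is at most $(2\sqrt5+1)^2<36$. □

A *decision problem* consists of a compact set $K\subset\mathbb R^m$, a finite set $\mathcal D$ and a continuous loss $L:\mathcal D\times K\to[0,1]$. A *rule* is a measurable map $\phi$ from the first $N$ observations, for some $N$, to the probability vectors on $\mathcal D$. Define

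$$\ell_{\phi,b}(z)=\sum_{d\in\mathcal D}\phi_d(z+Xb)L(d,b),\qquad R(P)=\sup_\pi\inf_\phi\int E(\ell_{\phi,b})\,\pi(db),$$

where $\pi$ ranges over the probability measures on $K$. Thus $\ell_{\phi,b}(z)$ is the loss of $\phi$ when the signal $Xb$ is added to the noise $z$.

Even when $P$ is known, no rule has maximum risk below $R(P)$. By truncation the same is true of sequential procedures, if failure to stop incurs loss one.

Fix a countable *library* $\Phi$ of Lipschitz rules which, for each $N$, is dense among the continuous rules under locally uniform convergence. The next lemma uses the standard minimax argument of Kraft (1955) and Le Cam.

**LEMMA 2.** *For every $P$, $\inf_{\phi\in\Phi}\sup_{b\in K}E(\ell_{\phi,b})=R(P)$. If $P$ is ergodic and $\phi\in\Phi$, then $\sup_bA_n\ell_{\phi,b}(\varepsilon)\to\sup_bE(\ell_{\phi,b})$ almost surely.*

*Proof.* Let $c$ be the infimum of the maximum risk over continuous rules. Clearly $c\ge R(P)$. The risk functions of these rules form a convex subset of $C(K)$, disjoint from the open convex set $\{f:\max f<c\}$. Separation gives a probability measure $\pi$ under which every continuous rule has Bayes risk at least $c$.

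Any rule can be approximated by continuous rules in $L^1$ of the $\pi$-mixture law of its observations. Hence $R(P)\ge c$. For each $N$, the laws of the first $N$ observations are tight as $b$ ranges over $K$, so the infimum $c$ is unchanged on restricting to $\Phi$.

For $\phi\in\Phi$, the functions $b\mapsto\ell_{\phi,b}(z)$ are equicontinuous, uniformly in $z$. The last assertion therefore follows from the ergodic theorem on finite nets of $K$. □

Let $H$ be the linear space of those $\delta$ for which $X\delta$ is Fourier–Stieltjes. The third lemma will supply a pilot estimate of $\beta$ modulo $H$. Its function $T$ is a test for the whole class of stationary laws, in the spirit of Levin's tests; see Bienvenu et al. (2011).

**LEMMA 3.** *There are continuous functions $0\le T_1\le T_2\le\cdots$, with $T_n$ depending only on $z_1,\ldots,z_n$, whose limit $T$ has the following properties for every stationary $\varepsilon$:*

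(i) $E\{T(\varepsilon)\}\le3m$;

(ii) *almost surely, $T(\varepsilon+X\delta)=\infty$ for all $\delta\notin H$.*

*Proof.* Let $\|v\|_n$ be the least total variation of a measure whose transform equals $v_t$ for $1\le t\le n$. This increases with $n$. By weak compactness, it is bounded if and only if $v$ is Fourier–Stieltjes. Its dual norm on $\mathbb R^n$ is $\|w\|^*=\sup_\lambda|\sum w_te^{it\lambda}|$. Products and functions of sequences are taken componentwise below. Writing $v$ as a transform shows that

$$\|wv\|^*\le\|w\|^*\|v\|_n.\tag{2·2}$$

Start with $V_0=\mathbb R^m$. Given a subspace $V_i$ strictly containing $H$, put

$$B_{in}=\max\{\|X\delta\|_n:\delta\in V_i,\ |\delta|=1\},$$

which tends to infinity. By duality, choose $w_{in}$ with $\|w_{in}\|^*\le1$ such that $\delta\mapsto w_{in}'X_n\delta/B_{in}$ has norm one on $V_i$. Take an infinite set $I_i$ of values of $n$ along which $B_{in}$ is positive and at least doubles at each step, and these functionals converge to a limit $\Lambda_i$. Put $V_{i+1}=\ker\Lambda_i$, which contains $H$. After at most $m$ steps we reach $H$.

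Let $\psi(s)=\int_0^1\sin(\omega s)\,d\omega=(1-\cos s)/s$. This function is entire and odd, $\psi'(0)=\frac12$, and all its derivatives are bounded by one on the real line. Also $|\psi(s)|\le\min(|s|/2,\,2/|s|)$. Define

$$T(z)=\sum_i\sum_{a=1}^\infty2^{-a}\sum_{n\in I_i}\big[w_{in}'\psi\{z/(aB_{in})\}\big]^2,$$

and let $T_N$ retain the terms with $a,n\le N$.

By (2·1), each squared bracket has expectation at most $E[\psi^2\{\varepsilon_1/(aB_{in})\}]$. Since $B_{in}$ doubles, $\sum_{n\in I_i}\psi^2(s/B_{in})\le8/3$ for every real $s$. This proves (i).

For (ii), fix $i$ and $a$, and drop the subscript $i$. Let $v_1,v_2,\ldots$ be the images of an orthonormal basis of $V$ under $X/B_n$, so that $\|v_j\|_n\le1$. Put $\xi=\varepsilon/(aB_n)$ and $\Delta_l=\psi^{(l)}(\xi)-\psi^{(l)}(0)$. If $\delta\in V$, $|\delta|\le a$ and $v=X\delta/(aB_n)$, Taylor's formula gives $\psi(\xi+v)-\psi(v)=\sum_{l\ge0}v^l\Delta_l/l!$. Expanding $v$ in the $v_j$, we obtain

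$$|w_n'\{\psi(\xi+v)-\psi(v)\}|\le W_n=\sum_{l\ge0}\frac1{l!}\sum_{j_1,\ldots,j_l}|(w_nv_{j_1}\cdots v_{j_l})'\Delta_l|,$$

where $W_n$ does not depend on $\delta$. Each $\Delta_l$ is stationary and is bounded componentwise by $\min(2,|\xi|)$. By (2·1) and (2·2),

$$E(W_n)\le e^m[E\{\min(4,\xi_1^2)\}]^{1/2}\to0.$$

Fatou's lemma shows that, almost surely, $\liminf_{n\in I_i}W_n=0$ for all $i$ and $a$.

Given $\delta\notin H$, choose $i$ with $\delta\in V_i\setminus V_{i+1}$. Then choose $a\ge|\delta|$ so large that $|\Lambda_i\delta|/(2a)>(|\delta|/a)^3$. By (2·2) and the power series of $\psi$,

$$|w_n'\psi(v)-\tfrac12w_n'v|\le\|v\|_n^3\le(|\delta|/a)^3,$$

while $w_n'v\to\Lambda_i\delta/a$ along $I_i$. The terms of the corresponding series in $T(\varepsilon+X\delta)$ therefore do not tend to zero, and the series diverges. □

## 3. THE CALIBRATION CRITERION

We first treat a single decision problem, assuming (1·2). Let $\rho$ be the diameter of $K$ and fix $0<\gamma<\frac14$.

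Call $f$ *local*, with span $N$ and constant $c$, if $|f(z)-f(z')|\le c\sum_{t\le N}|z_t-z_t'|$. Suppose that the functions $f_b$ $(b\in K)$ are bounded by one and are local with a common span and constant. Then $M_n=\sup_bA_nf_b$ is local, and

$$|M_n\circ\theta^s-M_n|\le2s/n,\tag{3·1}$$

$$\sup_z\ \sup_{\delta\in H,\,|\delta|\le\rho}|M_n(z+X\delta)-M_n(z)|\to0\qquad(n\to\infty).\tag{3·2}$$

Indeed, the difference in (3·2) is at most $cNn^{-1}\sum_{t\le n+N}|x_t'\delta|$. This tends to zero uniformly in $\delta$, by (1·2) applied to a basis of $H$.

List the library as $\phi_1,\phi_2,\ldots$, with each member occurring infinitely often. Write $\ell_{r,b}$ for $\ell_{\phi_r,b}$ and put $\eta_r=2^{-r}\gamma$. We define local functions $p_r$ and $u_r$ with values in $[0,1]$, starting from $u_0=1$. Informally, $p_r$ is the approval given to $\phi_r$, and $u_r$ is the weight still undecided after stage $r$.

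Given $u_{r-1}$, put

$$f_{r,b}=u_{r-1}(\ell_{r,b}-\gamma),\qquad M_{r,n}=\sup_{b\in K}A_nf_{r,b}.$$

The criterion $M_{r,n}(z)$ scores $\phi_r$ on the synthetic data $\theta^sz+Xb$. Each shift counts only to the extent that the earlier stages would have left it undecided.

Choose integers $G,n_0,\ldots,n_G$, depending on $r$, as follows. Take $G\ge36\eta_r^{-2}$. Take $n_0\ge r$ so large that the supremum in (3·2), for $M_{r,n}$, is at most $\eta_r^2/2$ whenever $n\ge n_0$. Take $n_h\ge2\eta_r^{-2}n_{h-1}$. With $\chi(s)=\min\{1,(1-s)^+\}$, define

$$g_{r,h}=\chi(M_{r,n_h}/\eta_r),\qquad p_r=G^{-1}\sum_{h=1}^Gg_{r,h},\qquad u_r=u_{r-1}(1-p_r).$$

Adding $X\delta$ to $z$, with $\delta\in H$ and $|\delta|\le\rho$, changes $p_r$ by at most $\eta_r/2$. Since $p_r$ is local, there is therefore $\zeta_r>0$ such that, for all $z$,

$$|p_r(z+X\delta)-p_r(z)|\le\eta_r\qquad\{|\delta|\le\rho,\ \mathrm{dist}(\delta,H)\le\zeta_r\}.\tag{3·3}$$

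The procedure uses the decreasing compact sets

$$U_n=\{b\in K:T_n(y-Xb)\le3m/\gamma\}.$$

At stage $r$, continue observing until the following hold:

* $n$ is at least the spans of $p_r$ and $\phi_r$;
* $U_n$ is not empty;
* $\mathrm{dist}(b-b',H)\le\zeta_r$ for all $b,b'\in U_n$.

Let $\hat b_r$ be the lexicographically smallest point of this $U_n$, and put

$$\tilde p_r=p_r(y-X\hat b_r),\qquad\tilde q_r=\tilde p_r\prod_{s<r}(1-\tilde p_s).$$

Stop after the first stage $r$ at which $\sum_{s\le r}\tilde q_s\ge\frac12$. Return a decision $\hat d$ that maximizes $\sum_{s\le r}\tilde q_s\phi_{s,d}(y)$ over $d$, with ties broken in a fixed order.

**THEOREM 3·1.** *Suppose that $m<\infty$ and (1·2) holds. For a given decision problem, let $0<\alpha<1$ and $\gamma=\alpha/(13|\mathcal D|)$. Then, for every $\beta\in K$:*

(i) *under every stationary law, $E\{L(\hat d,\beta);\ \text{the procedure stops}\}\le\alpha$;*

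(ii) *under every ergodic law with $R(P)=0$, the procedure stops with probability at least $1-\alpha$.*

*Proof.* We first compare the actual weights with the ideal weights $q_r=u_{r-1}p_r$, evaluated at $\varepsilon$. Let $\Omega$ be the event that $T(\varepsilon)\le3m/\gamma$ and the conclusion of Lemma 3(ii) holds. Then $\mathrm{pr}(\Omega)\ge1-\gamma$.

On $\Omega$, every $U_n$ contains $\beta$, and the intersection of the $U_n$ lies in $\beta+H$. By compactness, the waiting at each stage ends in finite time. By (3·3), $|\tilde p_r-p_r(\varepsilon)|\le\eta_r$.

The sequences $(\tilde q_r)$ and $(q_r)$ are the distributions of the first success in independent trials with probabilities $(\tilde p_r)$ and $(p_r)$. Coupling the trials gives, on $\Omega$,

$$\sum_r|\tilde q_r-q_r|\le2\sum_r\eta_r=2\gamma.\tag{3·4}$$

Next we bound the ideal risk. By (3·1), $|g_{r,h}\circ\theta^s-g_{r,h}|\le\eta_r$ for $s<n_{h-1}$. Wherever $g_{r,h}>0$, we have $A_{n_h}f_{r,\beta}\le M_{r,n_h}\le\eta_r$. Lemma 1 therefore gives

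$$E\{q_r(\ell_{r,\beta}-\gamma)\}=G^{-1}\sum_hE(f_{r,\beta}\,g_{r,h})\le3\eta_r.$$

Since $\sum_rq_r\le1$, it follows that

$$E\Big(\sum_rq_r\ell_{r,\beta}\Big)\le4\gamma.\tag{3·5}$$

If the procedure stops, $\hat d$ receives total weight at least $1/(2|\mathcal D|)$. As $y=\varepsilon+X\beta$,

$$L(\hat d,\beta)\le2|\mathcal D|\sum_s\tilde q_s\ell_{s,\beta}(\varepsilon),$$

the sum being over the completed stages. By (3·4) and (3·5), the expectation in (i) is at most $\gamma+12|\mathcal D|\gamma\le\alpha$.

For (ii), let $u_\infty$ be the decreasing limit of $u_r$, and suppose that $\bar u=E(u_\infty)>0$. By Lemma 2, some $\phi\in\Phi$ has $\sup_bE(\ell_{\phi,b})<\gamma\bar u$. At every stage with $\phi_r=\phi$,

$$M_{r,n}\le\sup_bA_n\ell_{\phi,b}-\gamma A_nu_\infty.$$

The right-hand side does not depend on $r$. At $\varepsilon$ it converges almost surely to a negative constant, by Lemma 2 and ergodicity. There are infinitely many such stages, and stage $r$ uses only values $n\ge r$. Hence, almost surely, $p_r(\varepsilon)=1$ for some $r$. This gives $u_\infty(\varepsilon)=0$ almost surely, contradicting $\bar u>0$.

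Thus $\bar u=0$, and so $\sum_rq_r=1$ almost surely. By (3·4), almost surely on $\Omega$ we have $\sum_r\tilde q_r\ge1-2\gamma>\frac12$, and the procedure stops. □

The same argument applies when the risk cannot be made small.

**THEOREM 3·2.** *Suppose that $m<\infty$ and (1·2) holds. For each decision problem there is a sequence of randomized sequential procedures, not depending on $P$, whose maximum risks over $K$ converge to $R(P)$ for every ergodic $P$. Failure to stop is counted as loss one.*

*Proof.* Fix $r>4$. For $i\le r$, now put

$$M_{i,n}=\sup_bA_n\ell_{i,b},\qquad g_{i,n}=\exp(-rM_{i,n})\Big/\sum_{j\le r}\exp(-rM_{j,n}).$$

The entropy of these weights is at most $\log r$, so

$$\sum_ig_{i,n}M_{i,n}\le\min_{i\le r}M_{i,n}+r^{-1}\log r.$$

Each $g_{i,n}$ is a Lipschitz function of $(M_{1,n},\ldots,M_{r,n})$, with a constant independent of $n$. By (3·1) and (3·2), we can choose $G$, then $n_0\ge r$, then $n_1,\ldots,n_G$, and finally $\zeta>0$, so that two conditions hold for every $i\le r$. First, Lemma 1 applies to $(g_{i,n_h})_h$ with $\eta+6G^{-1/2}\le r^{-2}$. Secondly, $p_i=G^{-1}\sum_hg_{i,n_h}$ satisfies (3·3) with $r^{-2}$ and $\zeta$ in place of $\eta_r$ and $\zeta_r$.

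Form a pilot $\hat b$ as before, with $\gamma=1/r$ and accuracy $\zeta$. Use the rule $\phi_i$ with probability $p_i(y-X\hat b)$. The complement of $\Omega$, the use of residuals and Lemma 1 each contribute at most $1/r$ to the risk. For every $\beta\in K$, the risk is therefore at most

$$G^{-1}\sum_hE\Big(\min_{i\le r}M_{i,n_h}\Big)+r^{-1}(3+\log r).$$

By Lemma 2 and dominated convergence, the upper limit of this bound as $r\to\infty$ is at most $\sup_bE(\ell_{i,b})$ for every $i$. It is therefore at most $R(P)$. No procedure has maximum risk below $R(P)$, which completes the proof. □

## 4. THE GENERAL CASE

We now remove all bounds on $\beta$ and allow $m=\infty$.

**THEOREM 4·1.** *Suppose that the design satisfies (1·2). There are a selection rule $\hat J_n$ and an estimator $\hat\beta_n$, depending only on the design and on $y_1,\ldots,y_n$, with the following properties. For every stationary ergodic $P$ and every $\beta$ with finitely many nonzero components:*

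(i) *if $P$ is favourable, then almost surely $\hat J_n=J(\beta)$ for all large $n$;*

(ii) *if some estimator, which may depend on $P$, is weakly consistent under $P$ at every parameter value, then $\hat\beta_n\to\beta$ almost surely.*

*Proof.* For $k=1,2,\ldots$, retain the first $m_k=\min(m,k)$ regressors. Let $K_k$ consist of the vectors whose components are either zero or between $1/k$ and $k$ in absolute value. Let $\mathcal D$ be the collection of subsets of $\{1,\ldots,m_k\}$, and let $L(d,b)$ be the indicator of $d\neq J(b)$. This loss is continuous on $K_k$. If $P$ is favourable, dominated convergence gives $R(P)=0$ for each of these problems.

Run the procedure of Theorem 3·1 for problem $k$ with $\alpha=2^{-k}$. Let $\hat J_n$ be the answer of the procedure with the largest $k\le n$ that has stopped by time $n$. If none has stopped, let $\hat J_n$ be empty.

For all large $k$ we have $\beta\in K_k$. Procedure $k$ then stops with the correct answer, except with probability at most $2^{1-k}$. By the Borel–Cantelli lemma, there is almost surely a $k_1$ such that every procedure with $k\ge k_1$ does so. Once $n\ge k_1$ and procedure $k_1$ has stopped, $\hat J_n=J(\beta)$. This proves (i).

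For (ii), take $K_k=[-k,k]^{m_k}$, let $\mathcal D$ be a finite $1/(2k)$-net of $K_k$, and put $L(d,b)=\min\{1,(k|d-b|-1)^+\}$. Rounding a weakly consistent estimator to $\mathcal D$ shows that $R(P)=0$. As above, almost surely all procedures with large $k$ stop and return a point within $2/k$ of $\beta$. Define $\hat\beta_n$ from them in the same way. □

In particular, the rule is consistent whenever generalized least squares with the true covariance is consistent in mean square.

**COROLLARY.** *Suppose that $m<\infty$ and (1·2) holds. Let the errors be ergodic with finite variance, and let the covariance matrices $\Gamma_n$ of $(\varepsilon_1,\ldots,\varepsilon_n)$ be nonsingular. If*

$$\lambda_{\min}(X_n'\Gamma_n^{-1}X_n)\to\infty,\tag{4·1}$$

*then $\hat J_n$ and $\hat\beta_n$ are strongly consistent. If the errors are Gaussian and (4·1) fails, no selection rule or estimator is weakly consistent, even with $P$ known.*

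*Proof.* With $P$ known, subtract the error mean and apply generalized least squares. Under (4·1), the variance $v_{nj}$ of the $j$th estimate tends to zero. Selecting the variables whose estimates exceed $v_{nj}^{1/4}$ in absolute value is then weakly consistent, so Theorem 4·1 applies.

The matrices in (4·1) increase with $n$. If (4·1) fails, compactness gives a unit vector $\delta$ with $\sup_n\delta'X_n'\Gamma_n^{-1}X_n\delta<\infty$. For Gaussian errors, the total variation distance between the laws of $(y_1,\ldots,y_n)$ at $\beta=0$ and $\beta=\delta$ is then bounded away from one. □

Finally, we show that the design condition cannot be dropped.

**THEOREM 4·2.** *Let $m=1$ and suppose that (1·2) fails. Then no selection rule is weakly consistent under all favourable ergodic laws.*

*Proof.* Here $x_t=\int e^{it\omega}\nu(d\omega)$, and $\nu$ has an atom at some $\lambda$. Let $\sigma$ be a finite symmetric measure that is at least as large as both $|\nu|$ and Lebesgue measure. Let $\xi$ be a centred stationary Gaussian sequence with spectral measure $\sigma$ and covariance matrices $\Gamma_n$.

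By (2·1) and the Cauchy–Schwarz inequality, $(w'X_n)^2\le\|\nu\|\,w'\Gamma_nw$ for all $w$, where $\|\nu\|$ is the total variation. Hence $X_n'\Gamma_n^{-1}X_n\le\|\nu\|$.

Choose $\mu$ such that, with $\mu'=\lambda+2\mu$, the points $\pm\mu,\pm\mu'$ of the circle are distinct and are not atoms of $\sigma$. Only countably many values are excluded. Let $Q$ be the stationary law of

$$\varepsilon_t=\xi_t+2\cos(\mu t+V)+2\cos(\mu't+V'),$$

where $V,V'$ are uniform on $(0,2\pi)$ and $V,V',\xi$ are independent. Adding independent noise cannot increase total variation distance. So no rule is consistent under $Q$ at both $\beta=0$ and $\beta=1$.

We show that almost every ergodic component of $Q$ is favourable. Put

$$c_{n,\omega}(z)=n^{-1}\sum_{t\le n}z_te^{-i\omega t},\qquad\Psi_n=c_{n,\lambda}\,c_{n,\mu}^2\,\overline{c_{n,\mu'}}.$$

By the ergodic theorem, for each fixed $\omega$ the limit $c_\omega$ of $c_{n,\omega}$ exists $Q$-almost surely. Moreover $c_\mu=e^{iV}$ and $c_{\mu'}=e^{iV'}$.

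Since $c_\omega\circ\theta=e^{i\omega}c_\omega$ and $\mu'=\lambda+2\mu$, the limit of $\Psi_n$ is shift invariant. Under almost every ergodic component $P$, this limit is therefore a constant $\Psi_P$, and $|c_\mu|=|c_{\mu'}|=1$ almost surely. Adding $X\beta$ increases $c_\lambda$ by $\beta\nu\{\lambda\}$ and leaves $c_\mu$ and $c_{\mu'}$ unchanged. Consequently, almost surely,

$$|\Psi_n(y)-\Psi_P|\to|\beta\,\nu\{\lambda\}|.$$

With $P$ known, one can choose $\tau_n\to0$ such that $\mathrm{pr}\{|\Psi_n(\varepsilon)-\Psi_P|>\tau_n\}\to0$. Selecting the regressor when $|\Psi_n(y)-\Psi_P|>\tau_n$ is weakly consistent, so $P$ is favourable.

A rule consistent under all these components would be consistent under $Q$, by dominated convergence. This is a contradiction. □

For general $m$, if (1·2) fails at $\delta$, the theorem applies to the submodel in which $\beta$ is a multiple of $\delta$.

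## 5. SOME COMMENTS ON THE PROCEDURE

Theorem 3·1(i) holds for any countable library of Lipschitz rules. Part (ii) needs only that the library contain rules of arbitrarily small maximum risk. One may therefore restrict the library to versions of the deletion rule of Rao & Wu, indexed by the sample size and the penalty $C$.

In that rule, the increase in the residual sum of squares on deleting variable $j$ has the form $(a_j'y)^2$. Retaining the variables independently, with probabilities $\min\{1,(C^{-1/2}|a_j'y|-1)^+\}$, gives a Lipschitz version. Section 3 then chooses the sample size and the penalty from the data. Under (1·2), its error guarantee on $K$ holds for every stationary law.

Three changes to the original proposal make the proof work. The residuals are shifted before the signals are added, which lets stationarity relate the synthetic data to the real data. The approval is averaged over many window lengths, which replaces the missing rate in the ergodic theorem. Finally, each shift is weighted by $u_{r-1}$, which allows infinitely many stages to share one error budget in (3·5).

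If the model contains an unknown intercept, it should be absorbed in the errors, and (1·2) imposed on the other regressors. Theorem 4·1 then selects these regressors consistently whenever this could be done with both the intercept and the ergodic error law known.

The procedure uses the entire design sequence, and its window lengths grow very fast. The theorems determine when consistency is possible, but they do not bound the sample size needed. It remains open whether condition (1·2) can be replaced by a necessary and sufficient one for the full model when $m>1$.
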